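\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}

\title{\LARGE \bf Markov abstractions of polylogarithmic size via positive realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many states a Markov chain needs to reproduce the outputs of a dynamical system up to a Kantorovich error $\varepsilon$. For every process that forgets its past at a uniform exponential rate, this number is the numerical rank of the Hankel matrix, up to polynomial changes in size and accuracy. Moreover, any Hilbert--Schmidt linear model of such a process, with entries of either sign, can be turned into a Markov chain with $\mathcal{O}(r)$ states whose error is of the order of the $(r+1)$-th singular value of the model.

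We then construct abstractions with $\mathcal{O}(\log^D(1/\varepsilon))$ states for three classes of analytic systems of dimension $D$, one of which consists of all transitive Anosov diffeomorphisms with noisy sensors. Polylogarithmic size also suffices for every analytic interval map with a quantized output. The exponent $D$ is attained by an expanding map for which every adaptive partitioning by future outputs needs $\Omega(\varepsilon^{-1/6})$ states.
\end{abstract}

\section{Introduction}

An abstraction replaces a dynamical system with a finite model on which verification and synthesis algorithms can be run \cite{Tabuada}. Its usefulness is limited by its size. For a stochastic system of dimension $D$, the standard guarantee for a grid is linear in the diameter of the cells \cite{Abate10}, so an error $\varepsilon$ calls for about $\varepsilon^{-D}$ states.

Memory-based abstractions avoid the grid by taking output words as states \cite{L4DC,Transfer}, but the number of words grows exponentially with the memory. To contain this growth, Banse, Romao, Abate and Jungers \cite{Source,Journal} lengthen only selected words. They choose these words greedily, using a Kantorovich metric between output laws that is studied further in \cite{Comparing}. These works leave open what such a procedure should be measured against: \emph{how small can a Markov chain be if it is $\varepsilon$-close to a given system, and can adaptive refinement reach that size?}

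Much more is known if negative ``probabilities'' are tolerated. Transfer operators of analytic hyperbolic systems are approximated extremely well by operators of low rank \cite{Ruelle,Rugh,Fried,BJ,Jezequel}, and spectral methods exploit this \cite{Wormell}. Balanced truncation gives error bounds for reduced hidden Markov models \cite{Kotsalis}. However, the resulting linear models are in general not Markov chains, so they cannot be simulated or handed to a probabilistic model checker.

Restoring positivity is the stochastic realization problem. It amounts to finding an invariant polyhedral cone \cite{Heller}, and such a cone may not exist even when the Hankel rank is finite \cite{FoxRubin}. The works closest to ours are those of Anderson \cite{Anderson} and Vidyasagar \cite{Vidyasagar}, who construct realizations of processes of finite rank under forgetting conditions and further hypotheses. Generic hidden Markov models are treated in \cite{Huang}, and best approximations of a fixed size in \cite{Finesso}. To our knowledge, none of these results bounds the number of states by a \emph{numerical} rank. Nonlinear systems need such a bound, since their exact rank is typically infinite. Polynomial state counts are known for models whose state is a function of the past outputs \cite{Marzen,FengMeng}. When the source is itself a finite hidden Markov model, such models can be much larger than the source.

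We show that positivity costs little for large classes of systems. Our results are the following.
\begin{enumerate}
\item For forgetting processes, the optimal number of states is characterized by the numerical Hankel rank (Theorem~\ref{thm:rank}), and Markov chains achieve the singular value decay of any Hilbert--Schmidt linear model (Theorem~\ref{thm:sv}).
\item Analytic expanding, stochastic and Anosov systems have abstractions with $\mathcal{O}(\log^D(1/\varepsilon))$ states (Corollary~\ref{cor:analytic} and Theorem~\ref{thm:anosov}). In dimension one, polylogarithmic size requires no hyperbolicity, mixing or noise (Theorem~\ref{thm:interval}). The guarantees are multiplicative and hold for every output word.
\item The exponent $D$ cannot be improved for expanding maps, and the abstractions of \cite{Source} can be exponentially larger than optimal, whatever the refinement rule (Theorem~\ref{thm:lower}).
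\end{enumerate}

The constructions share one idea. We use as states a reference law plus or minus a single perturbation. These $2r$ states span a cross-polytope of dimension $r$, so a random choice among them represents $r$ real coefficients without quantizing any of them. Cones over simple polytopes are a classical tool for positive linear systems \cite{Benvenuti}. The work here consists in keeping such a cone invariant under all outputs at once, with control of its size as $r\to\infty$. We also borrow barycentric spanners from \cite{Awerbuch}, mixed stable and unstable coordinates from \cite{Rugh,Fried}, and the tracking of interval endpoints from \cite{Hofbauer}.

\paragraph*{Outline} Section~\ref{sec:realization} treats general processes. Section~\ref{sec:abstractions} gives upper and lower bounds for dynamical systems, and a finite-sample guarantee. The appendices contain the proofs.

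\paragraph*{Notations} The alphabet $\A$ is finite, with $|\A|\ge2$. Words are finite, $|w|$ is the length of $w$, and $\Lambda$ is the empty word. For a signed measure $z$ on $\A^{\mathbb N}$, we write $z(w)$ for the mass of the sequences starting with $w$. For a word $b$, we set $(b^{-1}z)(w)=z(bw)$, and $b\cdot z$ is the image of $z$ under prefixing by $b$. A \emph{process} is a probability measure $p$ on $\A^{\mathbb N}$, and $p_u=u^{-1}p/p(u)$ is the law of its future after the word $u$. We write $\TV_n$ for the total variation distance between the laws of the first $n$ letters. The positive constants $c$ and $C$ may change from line to line. They may depend on the system or model under study, but never on the accuracy, the horizon or the number of states.

\section{Positive realizations of forgetting processes}\label{sec:realization}

\subsection{Preliminaries}

As in \cite{Source}, a \emph{Markov chain} has finitely many states, each labelled by a letter of $\A$, together with an initial distribution and a transition matrix. Its sequence of labels is a process. By \cite[Theorem~1]{Source} and summation by parts (see also \cite{Comparing}), the Kantorovich metric for the Cantor distance is
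\begin{equation}\label{eq:metric}
d(p,q)=\sum_{n\ge1}2^{-(n+1)}\,\TV_n(p,q).
\end{equation}
We denote by $N(\varepsilon)$ the least number of states of a Markov chain whose process $q$ satisfies $d(p,q)\le\varepsilon$. Our lower bounds are stated for $d$. Our upper bounds hold in the following stronger sense.

\begin{defn}[Accuracy]
A Markov chain with process $q$ is \emph{$\delta$-accurate} for $p$ if, for every word $w$,
\begin{equation}\label{eq:accurate}
e^{-\delta|w|}\,p(w)\le q(w)\le e^{\delta|w|}\,p(w).
\end{equation}
\end{defn}

In this case $\TV_n(p,q)\le n\delta$ for all $n$, and hence $d(p,q)\le\delta$. Moreover, $p$ and $q$ allow the same finite words, and rare events are approximated as well as frequent ones. All our chains are assembled with the next lemma.

\begin{lem}\label{lem:glue}
Let $q_0,q_1,\dots,q_k$ be processes, $b_1,\dots,b_k$ be nonempty words, and $P_{ij}\ge0$ be such that
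\begin{equation}\label{eq:glue}
e^{-\delta}q_i\le\sum_{j=1}^kP_{ij}\;b_j\cdot q_j\le e^{\delta}q_i,\qquad i=0,\dots,k.
\end{equation}
Then there is a $2\delta$-accurate Markov chain for $q_0$ with $\sum_j|b_j|$ states.
\end{lem}

\subsection{The number of states and the Hankel rank}

\begin{defn}[Forgetting]
Let $K>0$ and $\theta\in(0,1)$. A process $p$ is \emph{$(K,\theta)$-forgetting} if all words have positive probability and
\[
|\log p_{uv}(a)-\log p_v(a)|\le K\theta^{|v|}
\]
for all words $u,v$ and all letters $a$.
\end{defn}

Stationarity is not required. The measures $p_u$ are the normalized rows of the Hankel matrix $(p(uw))_{u,w}$. We compare them in the norm $\|z\|_p=\sup_w|z(w)|/p(w)$.

\begin{defn}[Numerical rank]
For $\delta\ge0$, $R(\delta)$ is the least dimension of a linear space $V$ of signed measures such that every $p_u$ is within distance $\delta$ of an element of $V$. In particular, $R(0)$ is the rank of the Hankel matrix.
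\end{defn}

The space $V$ is not required to be invariant or to have any positivity property.

\begin{thm}\label{thm:rank}
Let $p$ be $(K,\theta)$-forgetting, and let $\kappa=2+2\log|\A|/\log(1/\theta)$.
\begin{enumerate}
\item If $0\le\delta<1$ and $R(\delta^2)<\infty$, there is a $C\delta$-accurate Markov chain with at most $C\,R(\delta^2)^\kappa$ states. Here $C$ depends only on $K$, $\theta$ and $|\A|$.
\item For all $\varepsilon\in(0,1/2)$,
\[
R(C\varepsilon^{c})\le N(\varepsilon)\le C\,R(c\,\varepsilon^2)^\kappa .
\]
\end{enumerate}
\end{thm}

Thus $N$ is bounded, polylogarithmic or subpolynomial exactly when $R$ is. With $\delta=0$, a forgetting process of Hankel rank $r$ is generated exactly by a Markov chain with at most $Cr^\kappa$ states. Without forgetting, no finite number of states need suffice \cite{FoxRubin}.

\subsection{From linear models to Markov chains}

The polynomial loss disappears if $p$ comes with a sufficiently compact linear model. A \emph{Hilbert--Schmidt model} of $p$ consists of a Hilbert space $\mathcal H$, a vector $x_0$, a bounded linear functional $\omega$ and Hilbert--Schmidt operators $(M_a)_{a\in\A}$ such that
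\[
p(a_1\cdots a_n)=\omega(M_{a_n}\cdots M_{a_1}x_0).
\]
Let $\sigma_r$ be the maximum over $a$ of the $r$-th singular value of $M_a$.

\begin{thm}\label{thm:sv}
Let $p$ be a forgetting process with a Hilbert--Schmidt model. For every $r\ge1$, there is a $C\sigma_{r+1}$-accurate Markov chain with at most $Cr$ states.
\end{thm}

\section{Application to abstractions of dynamical systems}\label{sec:abstractions}

We consider systems $x_{k+1}=F(x_k)$, $y_k=H(x_k)\in\A$ on a space $X$ of dimension $D$, as well as versions with noise in the dynamics or in the sensor. The initial state $x_1$ is drawn from the normalized volume $\lambda$, and $p$ is the law of $(y_1,y_2,\dots)$. A function is called analytic on a compact set if it is real-analytic on a neighborhood of that set.

\subsection{Abstractions of polylogarithmic size}

\begin{cor}\label{cor:analytic}
In both of the following cases, for every $\delta\in(0,1/2)$ there is a $\delta$-accurate Markov chain with at most $C\log^D(1/\delta)$ states.
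\begin{enumerate}
\item \emph{(Expanding maps.)} The set $X\subset\mathbb R^D$ is a convex body, partitioned up to null sets by the images of injective analytic maps $\phi_a:X\to X$, $a\in\A$, with $\|\mathrm D\phi_a\|<1$ and $\det\mathrm D\phi_a\ne0$. On $\phi_a(X)$ we have $F=\phi_a^{-1}$ and $H=a$.
\item \emph{(Stochastic systems.)} The state is a Markov process on a compact box $X\subset\mathbb R^D$, with a transition density that is positive and analytic on $X\times X$. The map $H$ is measurable and takes each value on a set of positive volume.
\end{enumerate}
\end{cor}

For invertible chaotic dynamics there is no smoothing, and the conditional densities of the state become more irregular at every step. The same bound holds nevertheless. An \emph{analytic sensor} is a family of positive analytic functions $(e_a)_{a\in\A}$ with sum one. Given the trajectory, the outputs are independent, and $y_k=a$ with probability $e_a(x_k)$. Quantizing an analytic measurement corrupted by Gaussian noise gives such a sensor, whatever the noise level.

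\begin{thm}\label{thm:anosov}
Let $F$ be a transitive analytic Anosov diffeomorphism of a closed analytic Riemannian manifold of dimension $D$, observed through an analytic sensor. For every $\delta\in(0,1/2)$, there is a $\delta$-accurate Markov chain with at most $C\log^D(1/\delta)$ states.
\end{thm}

In these three classes, $\mathcal O(\log^D(n/\varepsilon))$ states therefore reproduce every event of horizon $n$ within a factor $e^{\pm\varepsilon}$. In dimension one, we can treat exact outputs with arbitrary thresholds, and no assumption on the long-term dynamics is needed.

\begin{thm}\label{thm:interval}
Let $X=[0,1]$, and let $H$ be constant on each of finitely many intervals that partition $X$. Suppose that either
\begin{enumerate}
\item $F:X\to X$ is analytic and not constant, or
\item $F$ has finitely many branches, each of which extends to an analytic function with nonvanishing derivative on the closure of its interval.
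\end{enumerate}
For all $n\ge1$ and $\delta\in(0,1/2)$, there is a Markov chain with at most $Cn^4\log^2(1/\delta)$ states that satisfies \eqref{eq:accurate} for $|w|\le n$. In particular, $N(\varepsilon)=\mathcal O(\log^6(1/\varepsilon))$.
\end{thm}

This covers, for instance, the logistic map at every parameter in $(0,4]$.

\subsection{Lower bounds and comparison with adaptive refinement}

An \emph{adaptive partitioning} \cite{Source} is a finite set $\mathcal W$ of nonempty words whose classes partition $X$, where the class $[w]_S$ is the set of states whose output starts with $w$. The abstraction $\Sigma_{\mathcal W}$ has state set $\mathcal W$ and labels each word by its first letter. It starts in $w$ with probability $\lambda([w]_S)$ and moves from $w$ to $w'$ with probability $\lambda([w]_S\cap F^{-1}[w']_S)/\lambda([w]_S)$.

\begin{exmp}\label{ex:mobius}
On $[0,1]$, let $F(x)=2x$ and $H(x)=0$ if $x<1/2$. Otherwise, let $F(x)=(2x-1)/(2-x)$ and $H(x)=1$. The inverse branches are $\phi_0(x)=x/2$ and $\phi_1(x)=(1+2x)/(2+x)$, and their derivatives lie in $[1/3,3/4]$. We denote by $S_D$ the product of $D$ copies of this system, with alphabet $\{0,1\}^D$.
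\end{exmp}

\begin{thm}\label{thm:lower}
For the system $S_D$ and all $\varepsilon\in(0,1/2)$,
\[
c\log^D(1/\varepsilon)\le N(\varepsilon)\le C\log^D(1/\varepsilon).
\]
On the other hand, every adaptive partitioning with $d(p,\Sigma_{\mathcal W})\le\varepsilon$ satisfies $|\mathcal W|\ge c\,\varepsilon^{-1/6}$.
\end{thm}

Hence the best Markov chain with $N$ states has error $\exp(-\Theta(N^{1/D}))$, while no refinement rule achieves an error below $cN^{-6}$. The next example shows that Theorem~\ref{thm:interval} does not extend to the plane.

\begin{prop}\label{prop:baker}
On $[0,1]^2$, let $F(x,x')=(2x \bmod 1,\,(x'+\lfloor2x\rfloor)/2)$ and $H(x,x')=(\lfloor2x\rfloor,\mathbf 1_{x>x'})$. Then $N(\varepsilon)\ge c\,\varepsilon^{-1/6}$.
\end{prop}

\subsection{A data-driven abstraction}

The constructions above use exact knowledge of the system. Once a small abstraction is known to exist, one of the same size can be found from outputs alone.

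\begin{cor}\label{cor:data}
Let $\varepsilon,\beta\in(0,1/2)$, and suppose that some Markov chain with at most $N$ states satisfies $\TV_n\le\varepsilon$. From
\[
\mathcal O\big(\varepsilon^{-2}\,[\,N^2\log(nN|\A|/\varepsilon)+\log(1/\beta)\,]\big)
\]
independent output words of length $n$, one can compute a Markov chain with $N$ states that satisfies $\TV_n\le7\varepsilon$ with probability at least $1-\beta$.
\end{cor}

For the systems of Corollary~\ref{cor:analytic} and Theorem~\ref{thm:anosov}, the number of words is $\varepsilon^{-2}$ times a power of $\log(n/\varepsilon)$ at fixed confidence, in every dimension.

\begin{rem}
These results concern rates. The constants may be large, and may grow exponentially with $D$. The estimator of Corollary~\ref{cor:data} is an exhaustive search. Also, the states of our chains stand for laws of future outputs, and do not form a partition of $X$.
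\end{rem}

\section{Conclusion and further research}

The size of the best Markov abstraction of a forgetting process is governed by a linear quantity, its numerical Hankel rank. For broad classes of analytic systems, polylogarithmically many states suffice, although the number of possible outputs is exponential in the horizon. Partitioning by future outputs can miss this size by an exponential margin.

Two questions remain open. The first is to compute such abstractions from data in time polynomial in their size and in the number of samples. The second is to extend the constructions to systems with inputs, so that they produce decision processes suited to controller synthesis.

\appendix

\subsection{Proof of Lemma~\ref{lem:glue}}

Evaluating \eqref{eq:glue} at $\Lambda$ shows that each row sum of $P$ lies in $[e^{-\delta},e^\delta]$. We normalize the rows, after which \eqref{eq:glue} holds with $2\delta$ in place of $\delta$.

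The states are the pairs $(j,l)$ with $1\le l\le|b_j|$, labelled by the $l$-th letter of $b_j$. The chain starts in $(j,1)$ with probability $P_{0j}$ and runs through each word deterministically. From $(i,|b_i|)$ it moves to $(j,1)$ with probability $P_{ij}$. Let $\hat q_0$ be its process, and let $\hat q_i$ be the law of the labels that follow $(i,|b_i|)$. Then $\hat q_i=\sum_jP_{ij}\,b_j\cdot\hat q_j$.

For $w\ne\Lambda$, the number $(b_j\cdot q)(w)$ either does not depend on the process $q$ or equals $q(w')$ for a shorter word $w'$. Induction on $|w|$ therefore gives $e^{-2\delta|w|}q_i(w)\le\hat q_i(w)\le e^{2\delta|w|}q_i(w)$ for all $i$. \qed

\subsection{Two lemmas on forgetting processes}

Let $p$ be $(K,\theta)$-forgetting, and put $B=e^{K/(1-\theta)}$ and $\alpha=\min_ap(a)/B$. By the chain rule, $|\log(p_{uv}(w)/p_v(w))|\le\theta^{|v|}\log B$. Hence
\begin{equation}\label{eq:basic}
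p/B\le p_u\le Bp,\qquad p_u(a)\ge\alpha,\qquad\|p_{uv}-p_v\|_p\le C\theta^{|v|}.
\end{equation}
For a signed measure $z$, define
\[
\rho_z(w)=\frac{z(w)}{p(w)},\qquad
[z]=\sup_{w,a}\frac{|\rho_z(wa)-\rho_z(w)|}{\theta^{|w|}},\qquad
\Delta_bz=\frac{b^{-1}z-z(b)\,p_b}{p(b)} .
\]
Note that $\Delta_bz$ has total mass zero and that $\Delta_bp=0$. The constants $C$ in this appendix depend only on $K$ and $\theta$.

\begin{lem}\label{lem:contract}
We have $\|z\|_p\le|z(\Lambda)|+[z]/(1-\theta)$, $[p_u]\le C$, and $[\Delta_bz]\le C\theta^{|b|}[z]$.
\end{lem}

\begin{proof}
The first bound is a telescoping sum. For the second, the increment of $\rho_{p_u}$ equals $\rho_{p_u}(w)\,(p_{uw}(a)/p_w(a)-1)$. For the third, write
\[
\rho_{\Delta_bz}(w)=(\rho_z(bw)-\rho_z(b))\,\rho_{p_b}(w).
\]
The first factor is bounded by $\theta^{|b|}[z]/(1-\theta)$, and its increments by $\theta^{|b|+|w|}[z]$. The second factor is bounded by $B$, and its increments by $C\theta^{|w|}$.
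\end{proof}

\begin{lem}\label{lem:cross}
Let $m,r\ge1$, and let $z_1,\dots,z_r$ satisfy $z_i(\Lambda)=0$ and $\|z_i\|_p\le1/(2B)$. Let $Z$ be the convex hull of the $\pm z_i$. Suppose that $\Delta_by$ is within distance $\delta$ of $Z/(4B)$ for all $b\in\A^m$ and all $y\in\{z_1,\dots,z_r\}\cup\{p_v:v\in\A^m\}$. Then there is a $C\delta$-accurate Markov chain for $p$ with at most $2rm|\A|^m$ states.
\end{lem}

\begin{proof}
If $\delta>1/(8B^2)$, take the chain with independent letters of law $(p(a))_a$. It is $K$-accurate and has $|\A|$ states.

Otherwise, let $q$ be either $p$ or one of the measures $p_v\pm z_i$ with $v\in\A^m$. By \eqref{eq:basic}, $q$ is a process and $q\ge p/(2B)$. For $b\in\A^m$, the hypothesis gives $\Delta_bq=z/(2B)+\xi$ with $z\in Z$ and $\|\xi\|_p\le2\delta$. Thus
\[
b^{-1}q=q(b)\Big(p_b+\frac{p(b)}{2Bq(b)}\,z\Big)+p(b)\,\xi .
\]
The coefficient of $z$ is at most one, so the parenthesis is a convex combination of the processes $p_b\pm z_i$. The last term satisfies
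\[
|p(b)\xi(w)|\le2\delta\,p(b)p(w)\le2B\delta\,p(bw)\le4B^2\delta\,q(bw).
\]
Since $q=\sum_bb\cdot(b^{-1}q)$, Lemma~\ref{lem:glue} applies with $q_0=p$ and the pairs (word, process) given by $(b,\,p_b\pm z_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\emph{Upper bound.} Let $V$ be a space of dimension $r=R(\delta^2)\ge1$ as in the definition of $R$. We call $\sum_u|c_u|$ the \emph{weight} of a finite combination $\sum_uc_up_u$. For $s>0$, let $Y_s$ be the set of combinations $y$ of weight at most $1/s$ with $y(\Lambda)=0$ and $[y]\le s$. Let $Y$ be the union of the sets $Y_s$ over all positive $s\in[\delta,1]$.

Every $y\in Y$ satisfies $\|y\|_p\le1/(1-\theta)$. By the bound on its weight, there is $\hat y\in V$ with $\|y-\hat y\|_p\le\delta$. The vectors $\hat y$ form a bounded set. Among them, choose a basis $(\hat y_i)$ of their span whose determinant is, in modulus, at least half of the supremum over all such choices. By Cramer's rule, every $\hat y$ equals $\sum_ic_i\hat y_i$ with $|c_i|\le2$. Consequently
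\[
\Big\|y-\sum_ic_iy_i\Big\|_p\le(2r+1)\delta .
\]
Put $\eta=(1-\theta)/(2B)$ and $z_i=\eta y_i$, adding zeros if needed to obtain $r$ measures. Then $\|z_i\|_p\le1/(2B)$. With $M=8Br/\eta$ and $Z$ as in Lemma~\ref{lem:cross}, we have shown that
\begin{equation}\label{eq:spanner}
\text{every element of $Y/M$ is within distance $\delta$ of $Z/(4B)$.}
\end{equation}

Now let $y$ be one of the $z_i$ or one of the $p_v$. For some positive $s\in[\delta,1]$, it has weight at most $1/s$ and satisfies $[y]\le Cs$. Let $b\in\A^m$. Since
\[
\Delta_bp_u=\frac{p_u(b)}{p(b)}\,(p_{ub}-p_b),
\]
the combination $M\Delta_by$ has weight at most $1/s'$, where $s'=s/(2BM)\le1$. By Lemma~\ref{lem:contract}, $[M\Delta_by]\le C_1M^2\theta^ms'$, where $C_1$ depends only on $K$ and $\theta$. Let $m$ be the least positive integer with $C_1M^2\theta^m\le1$.

If $s'\ge\delta$, then $M\Delta_by\in Y$ and \eqref{eq:spanner} applies. If $s'<\delta$, then $\|\Delta_by\|_p\le\delta/(M(1-\theta))\le\delta$. In both cases the hypothesis of Lemma~\ref{lem:cross} holds. As $|\A|^m\le Cr^{\kappa-2}$ and $m\le Cr$, the chain has at most $Cr^\kappa$ states. This proves the first claim, and taking $\delta=c\varepsilon$ gives the upper bound in the second.

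\emph{Lower bound.} Let $q$ be the process of a chain with $N$ states and $d(p,q)\le\varepsilon$. All the measures $v^{-1}q$ lie in the span $V_0$ of the $N$ processes obtained by starting the chain in a single state.

For $\ell\ge1$, define the linear map $Ez=\sum_{w\in\A^\ell}z(w)\;w\cdot p_w$. Then $\rho_{Ez}(w)$ is the value of $\rho_z$ at $w$ truncated to at most $\ell$ letters. Lemma~\ref{lem:contract} therefore gives $\|p_v-Ep_v\|_p\le C\theta^\ell$. For $|v|\le\ell$, \eqref{eq:metric} gives
\[
\Big\|Ep_v-\frac{E(v^{-1}q)}{p(v)}\Big\|_p=\max_{|w|\le\ell}\frac{|p(vw)-q(vw)|}{p(v)p(w)}\le2\varepsilon\,(2/\alpha)^{2\ell}.
\]
By \eqref{eq:basic}, every $p_u$ is within distance $C\theta^\ell$ of some $p_v$ with $|v|\le\ell$. Take the least $\ell$ with $(\theta\alpha^2/4)^\ell\le\varepsilon$. Then every $p_u$ is within distance $C\theta^\ell\le C\varepsilon^c$ of $EV_0$, whose dimension is at most $N$. \qed

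\subsection{Proof of Theorem~\ref{thm:sv}}

We may take $\mathcal H$ real, since regarding a complex space as real only repeats each singular value twice. We restrict the model to the closed span of the vectors $M_{a_n}\cdots M_{a_1}x_0$. We then take the quotient by the vectors $x$ for which all the numbers
\[
x(a_1\cdots a_n):=\omega(M_{a_n}\cdots M_{a_1}x)
\]
vanish. Neither operation increases singular values. Each $x\in\mathcal H$ is now identified with the function $w\mapsto x(w)$, the $p_u$ span a dense subspace, and $M_a=a^{-1}$. By density, $x(w)=\sum_ax(wa)$. We write $\|\cdot\|$ for the Hilbert norm and put $\tau=\alpha\theta/2$.

\emph{Step 1: $[x]\le C\|x\|$.} The images of the unit ball under the $M_a$ are relatively compact. They are therefore covered by finitely many balls of radius $\tau$ centered at finite combinations of the $p_u$. Hence, for every $x$ and $a$, we can write $a^{-1}x=y+x'$, where $y$ has weight at most $C\|x\|$ and $\|x'\|\le\tau\|x\|$. For $\|x\|\le1$ and $w=a_1\cdots a_n$, iterating on the remainder gives
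\[
w^{-1}x=\sum_{k=1}^n(a_{k+1}\cdots a_n)^{-1}y_k+x',
\]
where $y_k$ has weight at most $C\tau^k$ and $\|x'\|\le\tau^n$.

We apply the functional $f\mapsto f(a)-p_w(a)f(\Lambda)$ to this identity. The left side becomes $p(wa)(\rho_x(wa)-\rho_x(w))$. For $v=a_{k+1}\cdots a_n$, the value of the functional at $v^{-1}p_u$ has modulus
\[
p_u(v)\,|p_{uv}(a)-p_w(a)|\le Cp(v)\theta^{n-k}\le Cp(w)\alpha^{-k}\theta^{n-k}.
\]
So the $k$-th term contributes at most $C2^{-k}\theta^np(w)$. The remainder contributes at most $C\tau^n\le C\theta^np(w)$. Since $p(wa)\ge\alpha p(w)$, the claim follows. In particular $\|x\|_p\le C\|x\|$, so each $x$ is a signed measure.

\emph{Step 2: contraction in $\mathcal H$.} We claim that
\begin{equation}\label{eq:ehrling}
\|a^{-1}x\|\le\tau\|x\|+C\|x\|_p .
\end{equation}
Otherwise, there are unit vectors $x_j$ with $\|x_j\|_p\to0$ and $\|a^{-1}x_j\|>\tau$. The functionals $x\mapsto x(w)$ separate points, so $x_j\to0$ weakly. This contradicts the compactness of $M_a$.

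By \eqref{eq:ehrling}, $\|p_{ua}\|\le(\theta/2)\|p_u\|+C$, and thus $\sup_u\|p_u\|<\infty$. A direct computation gives
\begin{equation}\label{eq:xi}
\Delta_{ba}x=a^{-1}\xi,\qquad\xi=\frac1{p_b(a)}\Big(\Delta_bx-\frac{(\Delta_bx)(a)}{p_b(a)}\,p_b\Big).
\end{equation}
By Step 1 and Lemma~\ref{lem:contract}, $\|\Delta_bx\|_p\le C\theta^{|b|}\|x\|$. Hence $\|\xi\|_p\le C\theta^{|b|}\|x\|$ and $\|\xi\|\le\|\Delta_bx\|/\alpha+C\theta^{|b|}\|x\|$. Now \eqref{eq:ehrling} yields
\[
\|\Delta_{ba}x\|\le(\theta/2)\|\Delta_bx\|+C\theta^{|b|}\|x\|.
\]
By induction $\|\Delta_bx\|\le C\theta^{|b|}\|x\|$, and so $\|\xi\|\le C\theta^{|b|}\|x\|$.

\emph{Step 3: the perturbations.} Let $M_a=\sum_ks_{a,k}\langle\cdot,f_{a,k}\rangle g_{a,k}$ be singular value decompositions. Put $z_{a,k}=\eta\,(g_{a,k}-g_{a,k}(\Lambda)p)$. By Step 1, we can fix $\eta>0$ such that $\|z_{a,k}\|_p\le1/(2B)$ for all $a$ and $k$.

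Let $y$ be one of the $z_{a,k}$ or one of the $p_v$, so that $\|y\|\le C$, and let $ba\in\A^m$. Since $\Delta_{ba}y$ has mass zero, \eqref{eq:xi} gives
\[
\Delta_{ba}y=\eta^{-1}\sum_ks_{a,k}\langle\xi,f_{a,k}\rangle\,z_{a,k},\qquad\|\xi\|\le C\theta^m.
\]
By the Cauchy--Schwarz inequality, the moduli of the coefficients sum to at most $C\theta^m\|M_a\|_{\mathrm{HS}}/\eta$. We fix $m$, independently of $r$, so that this is at most $1/(4B)$. By orthogonality of the $g_{a,k}$ and Step 1, the sum of the terms with $k>r$ has $\|\cdot\|_p$-norm at most $C\sigma_{r+1}$. Lemma~\ref{lem:cross}, applied to the $z_{a,k}$ with $k\le r$, completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:analytic}}

We use the following result \cite[Theorem~4.7]{BJ}. If $\Omega'\Subset\Omega$ are open subsets of $\mathbb C^D$, the restriction map between their Bergman spaces $A^2(\Omega)\to A^2(\Omega')$ has $r$-th singular value at most $C\exp(-cr^{1/D})$. By Theorem~\ref{thm:sv}, it suffices to prove forgetting and to find a model whose operators factor through such a map. In both cases $x_0=1$, and $\omega$ is integration against $\lambda$.

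1) Write $\phi_w=\phi_{a_1}\circ\dots\circ\phi_{a_n}$ for $w=a_1\cdots a_n$, and $J_w=|\det\mathrm D\phi_w|$. Then $p(w)=\int J_w\,d\lambda$. The $\phi_a$ are contractions, so $\log J_u$ is Lipschitz uniformly in $u$. The quotient $p_{uv}(a)/p_v(a)$ is the ratio of the averages of $J_u$ over $\phi_{va}(X)$ and over $\phi_v(X)$. The latter set contains the former and has diameter at most $C\theta^{|v|}$ for some $\theta<1$. This proves forgetting. A thin complex neighborhood $\Omega$ of $X$ satisfies $\phi_a(\Omega)\Subset\Omega'\Subset\Omega$ for some $\Omega'$, and we take $M_af=J_a\,(f\circ\phi_a)$ on $A^2(\Omega)$.

2) Let $k$ be the transition density, and take $M_af(x')=\int_{H=a}k(x,x')f(x)\,d\lambda(x)$ on $L^2(X)$. This operator is bounded from $L^2(X)$ to $A^2(\Omega)$ for a complex neighborhood $\Omega$ of $X$, so it factors as required. Since $k$ is bounded above and below, each $M_a$ maps the positive functions into a set of finite diameter in Hilbert's projective metric. It therefore contracts this metric by a factor $\theta<1$ \cite{Birkhoff}. The conditional density of the next state after any word $u$ is at bounded distance from $1$. Hence the conditional densities after $uv$ and after $v$ are at distance at most $C\theta^{|v|}$, which proves forgetting. \qed

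\subsection{Proof of Theorem~\ref{thm:anosov}}

We use the following classical facts \cite{Bowen,Mane}. There are Markov partitions into rectangles $X_i$ of arbitrarily small diameter, with null boundaries. A \emph{plaque} is the intersection of a rectangle with the local unstable manifold of one of its points. Up to sets of zero leaf volume, $F$ maps a plaque of $X_i$ onto a disjoint union of plaques, one in each $X_j$ for which the transition $i\to j$ is allowed. The conditional measures of $\lambda$ on plaques have densities with uniformly H\"older logarithms. The stable holonomy between two plaques of a rectangle is absolutely continuous, and its Jacobian tends to one uniformly as the plaques approach each other.

Below, $\eta>0$ is a small constant that depends only on $D$, and $|\cdot|$ is the maximum norm for points and the total degree for multi-indices.

\emph{Step 1: coordinates.} We may replace $F$ by $F^m$, $\A$ by $\A^m$, and the sensor by the products $\prod_{t=1}^me_{a_t}\circ F^{t-1}$. Indeed, a $\delta$-accurate chain for the new system gives one for the old system with $m$ times as many states. We can thus assume that $\mathrm DF$ on $E^s$ and $\mathrm DF^{-1}$ on $E^u$ have norms much smaller than $\eta$.

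Pick $o_i\in X_i$ and use the chart $(s,u)\mapsto\exp_{o_i}(\varrho(s+u))$, where $s\in E^s$ and $u\in E^u$ are written in orthonormal bases. We choose first $\varrho$ small, and then a partition of diameter much smaller than $\varrho$. Then $X_i\subset\{|s|,|u|\le\eta\}$. For each transition $i\to j$, the expression of $F$ in the charts is as close as we wish to a block-diagonal linear map, on any fixed bounded complex domain. Hence, for coordinates of modulus at most $4$, the relation $F(s,u)=(\tilde s,\tilde u)$ is equivalent to
\[
u=\phi(s,\tilde u),\qquad\tilde s=\psi(s,\tilde u),
\]
with $\phi$ and $\psi$ holomorphic. On $\{|s|,|\tilde u|\le4\}$ we have
\begin{equation}\label{eq:small}
|\phi|\le\eta,\qquad|\psi|\le\eta,\qquad|G/G(0)-1|\le\eta,
\end{equation}
where $G(s,\tilde u)=\pm e(s,\phi(s,\tilde u))\det\partial_{\tilde u}\phi(s,\tilde u)$, with the sign that makes $G(0)$ positive. We arrange this for each of the weights $e=e_a$, $e=1$ and $e=|\det\mathrm DF|$.

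\emph{Step 2: weighted plaques.} Let $\sigma$ be holomorphic on $\{|u|<2\}$ with $|\sigma|\le\eta$. The map $\Phi(u)=\phi(\sigma(u),\tilde u)$ has a unique fixed point $U(\tilde u)$, and $F$ sends the graph $s=\sigma(u)$ over the graph of
\[
\tilde\sigma(\tilde u)=\psi(\sigma(U),\tilde u).
\]
This graph transform is a contraction. Iterating it along past itineraries shows that every plaque lies on such a graph.

A \emph{weighted plaque} is a plaque with a measure $f(u)\,du$, where $f=f(0)\exp(g)$ and $f(0)>0$. We require $g$ to be holomorphic on $\{|u|<2\}$, real at real points, and bounded by $C_0\eta$. If we multiply this measure by $e$ and push it forward, its density in $X_j$ is
\begin{equation}\label{eq:push}
\tilde f(\tilde u)=\frac{f(U)\,G(\sigma(U),\tilde u)}{\det(I-\mathrm D\Phi(U))}.
\end{equation}
Since $g(0)=0$ and $|U|\le\eta$, the Schwarz lemma gives $|g\circ U|\le\eta\sup|g|$. By \eqref{eq:small}, the result is again a weighted plaque for a suitable $C_0=C_0(D)$. The same contraction shows that, if two weighted plaques are pushed along a common path of length $\ell$, their graphs and their functions $g$ become exponentially close in $\ell$, uniformly over paths.

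The restriction of $\lambda$ to $X_i$ is a mixture of weighted plaques. Indeed, $\lambda=F_*(|\det\mathrm DF|\,\lambda)$. Up to a constant, the conditional density on a plaque is therefore obtained by $\ell$ pushes with weight $|\det\mathrm DF|$ from the conditional density on its $\ell$-th preimage. The logarithm of the latter density has oscillation tending to zero on this preimage. So the conditional density is the limit of the normalized pushes of a constant density, and has the required form.

\emph{Step 3: a linear model.} To a weighted plaque we attach the real vector $x\in\ell^1(\mathbb N^D)$ with coordinates
\[
x_{(k,l)}=[u^k]\,\big(f\sigma^l\big),
\]
where $k,l$ are multi-indices and $[u^k]$ extracts a Taylor coefficient. We use the trace formula for weighted composition operators \cite{Ruelle}: if $h$ and $\Phi$ are holomorphic near the closed unit polydisc, $\Phi$ maps it into its interior, and $U$ is the fixed point of $\Phi$, then
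\[
\sum_k[u^k]\,\big(h\Phi^k\big)=\frac{h(U)}{\det(I-\mathrm D\Phi(U))}.
\]
We apply it to $h(u)=f(u)\,(G\psi^{\tilde l})(\sigma(u),\tilde u)$. By \eqref{eq:push}, the right side equals $\tilde f\tilde\sigma^{\tilde l}$. Expanding $G\phi^k\psi^{\tilde l}$ in powers of $s$ and $\tilde u$, we obtain
\[
\tilde x_{(\tilde k,\tilde l)}=\sum_{k,l}\Big([s^l\tilde u^{\tilde k}]\;G\phi^k\psi^{\tilde l}\Big)\,x_{(k,l)} .
\]
All series converge absolutely by \eqref{eq:small}. Thus $\tilde x=Tx$ for a linear operator $T$ that does not depend on the plaque. We write $T_{ija}$ for the operator of the transition $i\to j$ with weight $e_a$. Cauchy's estimates and \eqref{eq:small} give, for every $x\in\ell^1$ and $\nu\in\mathbb N^D$,
\begin{equation}\label{eq:entries}
\big|(Tx)_\nu/G(0)-\mathbf 1_{\nu=0}\,x_0\big|\le8\eta\,4^{-|\nu|}\,\|x\|_1 .
\end{equation}
Let $\mathcal C_t=\{x:\sum_{\nu\ne0}|x_\nu|\le tx_0\}$. For small $\eta$, \eqref{eq:entries} shows that $T\mathcal C_1\subset\mathcal C_{1/2}$, and the vectors of weighted plaques lie in $\mathcal C_{1/2}$. Note also that
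\begin{equation}\label{eq:interior}
y\in\mathcal C_{1/2},\quad\|\xi\|_1\le y_0/2\quad\Longrightarrow\quad y\pm\xi\in\mathcal C_1 .
\end{equation}

\emph{Step 4: the mass is linear.} We claim that there are bounded functionals $\omega_i$ on $\ell^1$ such that
\begin{itemize}
\item[(i)] $\omega_i\ge0$ on $\mathcal C_1$;
\item[(ii)] $\omega_i(x)$ is the mass of any weighted plaque of $X_i$ with vector $x$;
\item[(iii)] $\omega_i=\sum_{j,a}\omega_jT_{ija}$.
\end{itemize}
Fix a weighted plaque of $X_i$, with vector $x^*$. For a path $\pi$ of length $\ell$ from $i$, let $T_\pi$ be the product of the operators with weight $1$ along $\pi$. Let $m_\pi$ be the mass of the part of the fixed plaque that follows $\pi$. The functional
\[
\omega^\ell(x)=\sum_\pi m_\pi\,\frac{(T_\pi x)_0}{(T_\pi x^*)_0}
\]
satisfies (i), and its value at $x^*$ does not depend on $\ell$. By \eqref{eq:interior}, its norm is bounded in $\ell$.

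Let $x$ be the vector of another weighted plaque of $X_i$. By Step 2 and the property of stable holonomies, the part of it that follows $\pi$ has mass $(1+o(1))\,m_\pi(T_\pi x)_0/(T_\pi x^*)_0$ as $\ell\to\infty$, uniformly in $\pi$. Hence every weak-$*$ limit point of $(\omega^\ell)$ satisfies (i) and (ii).

The families $(\omega_i)$ satisfying (i) and (ii) thus form a nonempty, convex and weak-$*$ compact set. The right side of (iii) defines a continuous affine map of this set into itself, because $\sum_ae_a=1$ and pushing forward conserves mass. The Markov--Kakutani theorem gives a fixed point, which proves the claim.

\emph{Step 5: the Markov chain.} For $x\in\mathcal C_1$, properties (i) and (iii) show that
\[
Q_{i,x}(a_1\cdots a_n)=\sum_{i_1,\dots,i_n}\omega_{i_n}\big(T_{i_{n-1}i_na_n}\cdots T_{ii_1a_1}x\big),
\]
where the sum runs over allowed paths, defines a nonnegative measure. It depends linearly on $x$ and satisfies
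\begin{equation}\label{eq:Q}
Q_{i,x}=\sum_{j,a}a\cdot Q_{j,T_{ija}x}.
\end{equation}
By Step 2 and (ii), $p=\sum_iQ_{i,x^i}$ for some $x^i\in\mathcal C_{1/2}$.

Let $y=T_{ija}x$ with $x\in\mathcal C_1$, and let $\bar y$ be obtained by setting to zero the coordinates with $|\nu|>r$. By \eqref{eq:entries}, $\|y-\bar y\|_1\le C2^{-r}y_0$. By \eqref{eq:interior},
\[
(1-C2^{-r})\,Q_{j,y}\le Q_{j,\bar y}\le(1+C2^{-r})\,Q_{j,y}.
\]
Since $\bar y\in\mathcal C_{1/2}$, it is a nonnegative combination of the vectors $v_0\pm v_\nu/2$ with $0<|\nu|\le r$, where $(v_\nu)$ is the standard basis. These vectors are interior to $\mathcal C_1$, so the measures $Q_{j,v_0\pm v_\nu/2}$ are nonzero. We normalize them and pair each of them with each letter. By \eqref{eq:Q}, Lemma~\ref{lem:glue} applies for large $r$, with $q_0=p$. It gives a $C2^{-r}$-accurate chain with $\mathcal O(r^D)$ states. \qed

\subsection{Proof of Theorem~\ref{thm:interval}}

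Let $\Gamma$ be the finite set of critical points of $F$, which is empty in case 2). Let $M\ge2$ bound $|F'|$ and $|F''|$. Let $U$ be the set of points within distance $M^{-4n}/8$ of $\Gamma$.

\emph{Step 1: the points of $U$ produce at most $Cn$ output words of each length up to $n$.} We may assume case 1) and that $n$ is large. A \emph{lap} is a maximal interval of monotonicity. We call a critical point \emph{attracted} if its orbit converges to a cycle whose multiplier has modulus less than one. Such a cycle has a forward invariant neighborhood that contains, outside the cycle, neither critical points nor preimages of the cycle. In this neighborhood, every iterate is monotone on each side of each point of the cycle. Therefore each attracted point has a fixed neighborhood on which all iterates have at most $C$ laps.

Let $J$ be the interval of $U$ around one critical point. For $j\le n$, we have $|F^j(J)|\le M^{-3n}/4$. Suppose that a point $\zeta\in\Gamma$ lies in both $F^j(J)$ and $F^{j+k}(J)$, where $j<j+k\le n$. Then $|F^k(\zeta)-\zeta|\le M^{-3n}/4$. Since $(F^k)'(\zeta)=0$ and $|(F^k)''|\le M^{3n}$, the map $F^k$ sends $\{x\in X:|x-\zeta|\le M^{-3n}/2\}$ into itself with derivative at most $1/2$ in modulus. So $\zeta$ is attracted.

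The intervals $F^j(J)$ thus meet $\Gamma$ at most $|\Gamma|$ times before they first meet an attracted point. Each such meeting multiplies the number of laps by at most $|\Gamma|+1$. When an attracted point is met, the interval lies in its fixed neighborhood, and all the remaining iterations multiply the number of laps by at most $C$. Hence $F^n$ has at most $C$ laps on $J$. On each lap all earlier iterates are monotone, so each output changes its value at most $C$ times. This proves the claim.

\emph{Step 2: cells.} Let $r=\lceil\log_2(1/\delta)\rceil+2$ and $\eta=c_0/(nr)$, with $c_0$ small. Put $\varrho(x)=\min\{1,\mathrm{dist}(x,\Gamma)\}$. Choose a finite set $E_1$ that contains $0$, $1$, $\Gamma$, and the endpoints of $U$ and of the pieces of $F$ and $H$. We require that each component $J$ of $X\setminus E_1$ outside $U$ satisfy $|J|\le\eta\inf_J\varrho$. A geometric grid achieves this with $|E_1|\le Cn/\eta$.

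Let $E_{t+1}$ consist of $E_1$ and of the one-sided limits of $F$ at the points of $E_t$. Only boundedly many points have two different limits, so $|E_t|\le Cn^3r$ for $t\le n$. The \emph{cells of time $t$} are the components of $X\setminus E_t$. Up to finitely many points, $F$ maps each of them bijectively onto a union of cells of time $t+1$.

\emph{Step 3: densities.} We identify each cell affinely with $[-1,1]$, and use the submultiplicative norm $\|\sum_kc_kz^k\|=\sum_k|c_k|2^k$. Let $J$ be a cell of time $t<n$ outside $U$, let $J'\subset F(J)$ be a cell of time $t+1$, and let $\psi:[-1,1]\to[-1,1]$ be the inverse branch from $J'$ to $J$.

On the complex disc of radius $c\varrho(x)$ around $x\in J$, we have $|F''/F'|\le C/\varrho(x)$. Hence $\psi$ extends holomorphically to $|z|\le4$, where $|\psi'/\psi'(0)-1|\le C\eta$. Since $\psi(\pm1)\in[-1,1]$, it follows that $|\psi(0)|+|\psi'(0)|\le1+C\eta$. Cauchy's estimates then give
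\[
\|\psi'/\psi'(0)-1\|\le C\eta,\qquad\|\psi\|\le2(1+C\eta).
\]
Suppose that $x_t$ has density proportional to $1+g$ on $J$, where $g$ is a polynomial of degree at most $r$ with $\|g\|\le t/(2n)$. On $J'$, the density of $x_{t+1}$ is proportional to $1+\tilde g=(1+g\circ\psi)\,\psi'/\psi'(0)$. If $c_0$ is small enough,
\[
\|\tilde g\|\le(1+C\eta)^{r+1}\|g\|+C\eta\le(t+1)/(2n).
\]
In particular $1+\tilde g\ge1/2$ on $[-1,1]$, and truncating $\tilde g$ at degree $r$ changes this density by a factor within $1\pm2^{-r}$. The truncated density is a convex combination of the functions
\[
f_{t+1,k}^\pm(z)=1\pm\frac{t+1}{2n}\Big(\frac z2\Big)^k,\qquad0\le k\le r .
\]

\emph{Step 4: the Markov chain.} Replace all outputs after time $n$ by a fixed letter $a_0$. In Lemma~\ref{lem:glue} we use two kinds of pairs.
\begin{itemize}
\item For each $t\le n$, each cell $J$ of time $t$ outside $U$ and each $f_{t,k}^\pm$, we take the letter $H(J)$. We pair it with the law of $(y_{t+1},y_{t+2},\dots)$ when $x_t$ has density proportional to $f^\pm_{t,k}$ on $J$.
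\item We take each word of Step 1, as well as the word $a_0$, and pair it with the constant process $a_0a_0\cdots$. These pairs represent exactly the mass that enters $U$ and the outputs after time $n$.
\end{itemize}
The initial density is constant on cells, so it is represented exactly. By Step 3, \eqref{eq:glue} holds with $2^{1-r}\le\delta/2$ in place of $\delta$. The two kinds of pairs use at most $Cn^4r^2$ and $Cn^3$ states. Finally, $d(p,q)\le\delta+2^{-n}$ by \eqref{eq:metric}, which gives the bound on $N(\varepsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is Corollary~\ref{cor:analytic}.

\emph{A rank criterion.} Let $G$ be an $m\times m$ matrix with entries $p(A_i\cap B_j)$, where the events $A_i$ depend on the first $k$ outputs and the events $B_j$ on the next $k$. Suppose that $G^{-1}$ exists and has entries bounded by $\beta$. For a chain with fewer than $m$ states, the corresponding matrix $G'$ is singular, since it factors through the state at time $k+1$. So $G^{-1}(G-G')$ has $1$ as an eigenvalue, and some entry of $G-G'$ has modulus at least $1/(\beta m^2)$. By \eqref{eq:metric},
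\begin{equation}\label{eq:criterion}
d(p,q)\ge2^{-(2k+1)}/(\beta m^2).
\end{equation}

\emph{Arbitrary chains.} Take first $D=1$. For both letters $a$, the function $\phi_a'(x)(1+s\phi_a(x))^{-2}$ is proportional to $(1+\phi_a(s)x)^{-2}$. After the outputs $u=a_1\cdots a_k$, the state therefore has distribution function
\begin{equation}\label{eq:cdf}
x\mapsto\frac{(1+s_u)\,x}{1+s_ux},\qquad s_u=\phi_{a_k}\circ\dots\circ\phi_{a_1}(0).
\end{equation}
Let $r=2^k$. The points $s_u$, $u\in\A^k$, are the left endpoints of the $r$ classes of length $k$. Let $t_w$ be the right endpoint of $[w]_S$. The probability of seeing $u$ and then a word of length $k$ that is lexicographically at most $w$ equals
\[
G_{uw}=\frac{p(u)(1+s_u)\,t_w}{1+s_ut_w}.
\]
By Cauchy's determinant formula, the entry $(w,u)$ of the inverse of the matrix $(1/(1+s_ut_w))_{u,w}$ has modulus at most
\[
\frac{4^r}{\prod_{u'\ne u}|s_u-s_{u'}|\;\prod_{w'\ne w}|t_w-t_{w'}|}.
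\]
Any $j$ consecutive classes of length $k$ contain a class of length $k-i$ with $2^i\ge j/4$. Their total measure is thus at least $3^{-(k-i)}\ge(j/(4r))^2$. Each of the two products is therefore at least $\prod_{j=1}^r(j/(4r))^4\ge(4e)^{-4r}$. Since $p(u)$ and $t_w$ are at least $3^{-k}$, the entries of $G^{-1}$ are bounded by $e^{Cr}$.

For $S_D$ we use the Kronecker power $G^{\otimes D}$. Its size is $r^D$, and its inverse has entries bounded by $e^{CDr}$. Given a chain with $N$ states, choose the least $k$ with $r^D>N$, so that $r\le2N^{1/D}$. Then \eqref{eq:criterion} gives $d(p,q)\ge\exp(-CN^{1/D})$.

\emph{Adaptive partitionings.} All classes have positive measure, so $\mathcal W$ is a complete prefix code. Let $v$ be one of its shortest words and put $\ell=|v|$. Then $|\mathcal W|\ge2^{D\ell}$.

A transition from $w$ to $w'$ is possible only if letters $2,\dots,\ell$ of $w$ are letters $1,\dots,\ell-1$ of $w'$. Hence the first $\ell$ letters of the state of $\Sigma_{\mathcal W}$ at time $t$ are its labels at times $t,\dots,t+\ell-1$. In particular, the state at time $2$ is $v$ if and only if the labels from time $2$ start with $v$. By the Markov property, the process $q$ of $\Sigma_{\mathcal W}$ gives a matrix $(q(bva))_{b,a\in\A}$ of rank at most one.

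Let $D=1$, and let $t_0<t_1<t_2$ be the endpoints of $[v0]_S$ and $[v1]_S$. By \eqref{eq:cdf},
\[
p(bva)=\frac{(1+s_b)(t_{a+1}-t_a)}{2(1+s_bt_a)(1+s_bt_{a+1})},\qquad s_0=0,\quad s_1=\tfrac12 .
\]
The determinant of this $2\times2$ matrix has modulus at least $c(t_1-t_0)(t_2-t_1)(t_2-t_0)\ge c\,27^{-\ell}$. For general $D$, restrict $a$ and $b$ to the two letters whose last $D-1$ components vanish. The other components multiply the determinant by at least $3^{-2(D-1)(\ell+2)}$, so its modulus is at least $c\,27^{-D\ell}$.

The same determinant vanishes for $q$, and the two determinants differ by at most $4\,\TV_{\ell+2}(p,q)$. Therefore $d(p,q)\ge c\,54^{-D\ell}\ge c\,|\mathcal W|^{-6}$. \qed

\subsection{Proof of Proposition~\ref{prop:baker}}

Let $r=2^k$ and $u,w\in\{0,1\}^k$. Let $A_u$ be the event that the first components of the first $k$ outputs spell $u$ in reverse order. Let $B_w$ be the event that those of the next $k$ outputs spell $w$, and that the second component of $y_{k+1}$ is $1$.

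The state $(x,x')$ at time $k+1$ is uniform. The event $A_u\cap B_w$ says that the binary expansions of $x'$ and $x$ start with $u$ and $w$, and that $x>x'$. Hence $G=r^{-2}G_0$, where $G_0$ has entries $1$ above the diagonal, $1/2$ on it and $0$ below it. If $S$ is the nilpotent shift matrix, then $G_0^{-1}=2(I-S)(I+S)^{-1}$, whose entries are bounded by $4$. Given a chain with $N$ states, choose $k$ with $N<r\le2N$. Then \eqref{eq:criterion} gives $d(p,q)\ge r^{-6}/8\ge cN^{-6}$. \qed

\subsection{Proof of Corollary~\ref{cor:data}}

Let $\mathcal F$ be the set of labelled chains with $N$ states whose probabilities are multiples of $1/\lceil nN/\varepsilon\rceil$. Then $\log|\mathcal F|=\mathcal O(N^2\log(nN|\A|/\varepsilon))$. Rounding changes the initial distribution and each row of a transition matrix by at most $\varepsilon/n$ in total variation. So some member of $\mathcal F$ satisfies $\TV_n\le2\varepsilon$.

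Given $m$ samples, the minimum distance estimate \cite[Chapter~6]{DL} selects a member of $\mathcal F$. With probability at least $1-\beta$, its error is at most three times the least error in $\mathcal F$, plus $\mathcal O(\sqrt{\log(|\mathcal F|/\beta)/m})$. The stated number of samples makes the last term at most $\varepsilon$. \qed

\end{document}
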